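# SHARP THRESHOLDS FOR THE FUNCTIONAL LIMIT LAW OF KAPLAN–MEIER INCREMENTS IN VARIATION NORMS

Claude

*Autonomous unpublished manuscript*

Deheuvels and Einmahl (2000) proved a Strassen-type law in the sup-norm for standard and large increments of the Kaplan–Meier process. It holds on interior intervals where the lifetime density is continuous and positive. We determine how far the norm can be strengthened within a class of norms invariant under changes of time. In $p$-variation, the law always holds for $p>2$. For $p=2$ it holds for standard increments and fails for large ones. For $p<2$ it holds if and only if the increment size satisfies $nh_n=o((\log n)^{p/(2-p)})$. For $\Phi$-variation with a convex doubling gauge, we give an integral test and the exact size of the error when the law fails. We also find the standard bandwidths for which the limit law of kernel density estimators is uniform over a $q$-variation ball of kernels.

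## 1. Statistical background and main results

Let the lifetimes $X_1,X_2,\dots$ and the censoring times $Y_1,Y_2,\dots$ be independent nonnegative random variables, with distribution functions $F$ and $G$ respectively. Only $Z_i=X_i\wedge Y_i$ and $\delta_i=\mathbb 1_{\{X_i\le Y_i\}}$ are observed. The function $G$ may be defective, and $G\equiv0$ means no censoring. The estimator of Kaplan and Meier (1958) is
$$F_n(x)=1-\prod_{i\le n:\,Z_i\le x}\Big(1-\frac{\delta_i}{\#\{j\le n:Z_j\ge Z_i\}}\Big),$$
and $G_n$ is obtained by using $1-\delta_i$ in place of $\delta_i$. Put $\alpha_n=n^{1/2}(F_n-F)$.

We fix $0<a'<a<b<b'$ and assume throughout:

**(F)** $F$ and $G$ are continuous, $F(b')<1$, $G(b')<1$, and $F$ has a continuous positive derivative $f$ on $[a',b']$.

Write $\log_2=\log\log$. The conditions on the positive constants $h_n$ keep their labels from Deheuvels and Einmahl (2000), hereafter [DE]:

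**(H1)** $h_n\downarrow0$ and $nh_n\uparrow$.

**(H3)** $nh_n/\log n\to\infty$ and $\log(1/h_n)/\log_2n\to\infty$ (standard increments).

**(H4)** $\log(1/h_n)/\log_2n\to c\in[0,\infty)$ (large increments).

Under (H3) we put $c=\infty$ and $c/(c+1)=1$. Set
$$m_n=nh_n,\quad L_n=\log(1/h_n)+\log_2n,\quad r_n=(m_nL_n)^{1/2},\quad v=f(1-G).$$
Under (H3) or (H4), $L_n\to\infty$ and $L_n=o(m_n)$. We study the normalized increment functions
$$z_{n,x}(s)=\Big\{\frac{1-G(x)}{2h_nL_nf(x)}\Big\}^{1/2}\{\alpha_n(x+h_ns)-\alpha_n(x)\},\qquad 0\le s\le1.\tag{1.1}$$

Their limit law in [DE] is stated in the sup-norm. This suits integration against kernels of bounded variation, whereas rougher kernels call for a stronger norm. We first describe what can be gained for kernel estimators.

The $p$-variation of a function $l$ on an interval is
$$\|l\|_{[p]}=\sup_{t_0<\dots<t_N}\Big(\sum_i|l(t_i)-l(t_{i-1})|^p\Big)^{1/p}.$$
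Let $\mathcal C_q$ consist of the kernels $K$ that vanish outside $(0,1]$, integrate to 1, and have $q$-variation at most 1 on $(0,1]$. These kernels are nonnegative. Moving their support would only translate the estimator. Define
$$f_{n,K}(x)=h_n^{-1}\int K\big((t-x)/h_n\big)\,dF_n(t),$$
and let $\widehat{\mathbb E}f_{n,K}(x)$ be the same expression with $F$ in place of $F_n$. Put
$$\Delta_n(q)=\sup_{K\in\mathcal C_q}\max_\pm\bigg|\sup_{a\le x\le b}\pm\Big\{\frac{nh_n(1-G(x))}{2L_nf(x)}\Big\}^{1/2}\big(f_{n,K}(x)-\widehat{\mathbb E}f_{n,K}(x)\big)-\Big(\int K^2\Big)^{1/2}\bigg|.$$

**THEOREM 1.1.** *Assume (F), (H1) and (H3), and let $1\le q<\infty$. Then $\Delta_n(q)\to0$ a.s. in each of the following cases:*

*(i) $q<2$;*

*(ii) $q=2$ and $\log(nh_n)=o((\log n)^{1/2})$;*

*(iii) $q>2$ and $nh_n=o((\log n)^{q/(q-2)})$.*

*In every other case, $\limsup_n\Delta_n(q)>0$ a.s.*

The law for a single kernel goes back to Diehl and Stute (1988), and the case $q=1$ follows from [DE]. Giné and Guillou (2001) obtained rates over adaptive intervals. For uncensored data, Mason (2004) and Varron (2008) proved functional laws indexed by classes of kernels with polynomial covering numbers. For $q\ge2$, the class $\mathcal C_q$ is too large even to be a Donsker class (see Lemma 4.5).

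We now turn to the functional law behind Theorem 1.1. Let $\mathcal S_R$ be the set of absolutely continuous $l$ on $[0,1]$ with $l(0)=0$ and $\int_0^1\dot l^2\le R$. Put $\mathcal S=\mathcal S_1$ and $\mathcal K_n=\{z_{n,x}:a\le x\le b\}$. A superscript $\varepsilon$ denotes an $\varepsilon$-neighborhood.

Assume (F), (H1), and (H3) or (H4). Theorem 1.2 of [DE], with weight 1, shows that in the sup-norm $\|\cdot\|_\infty$, almost surely for every $\varepsilon>0$,
$$\begin{gathered}\mathcal K_n\subseteq\mathcal S^\varepsilon\ \text{ and }\ \mathcal S_{c/(c+1)}\subseteq\mathcal K_n^\varepsilon\quad\text{for all large }n,\\ \text{each }l\in\mathcal S\text{ belongs to }\mathcal K_n^\varepsilon\text{ infinitely often.}\end{gathered}\tag{1.2}$$
It also shows that the sup-norm Hausdorff distance between $\mathcal K_n$ and $\mathcal S_{c/(c+1)}$ tends to 0 in probability. The uncensored versions are due to Deheuvels and Mason (1992) and Deheuvels (1992). For rates in that setting, see Berthet (1997, 2005).

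Let $\mathcal A$ be any set of finite real sequences $w=(w_1,\dots,w_N)$, of arbitrary lengths, normalized by $\sup_{w\in\mathcal A}\max_i|w_i|=1$. For $l$ right-continuous and of bounded variation on a compact interval $J$, set
$$\|l\|_{\mathcal A,J}=\sup\Big\{\Big|\sum_{i=1}^Nw_i\big(l(t_i)-l(t_{i-1})\big)\Big|:\ w\in\mathcal A,\ t_0\le\dots\le t_N\text{ in }J\Big\}.\tag{1.3}$$
We omit $J$ when $J=[0,1]$, and call (1.3) a *variation norm*. Duality shows that $p$-variation is an example. Let $\Pi$ be a centered Poisson process of unit rate, and put
$$\mu(t)=\mathbb E\|\Pi\|_{\mathcal A,[0,t]}.$$

**THEOREM 1.2.** *Assume (F), (H1), and (H3) or (H4). For every variation norm, the following are equivalent:*

*(i) Almost surely, (1.2) holds for every $\varepsilon>0$ with neighborhoods taken in $\|\cdot\|_{\mathcal A}$.*

*(ii) For some $x\in[a,b]$, $\inf_{l\in\mathcal S}\|z_{n,x}-l\|_{\mathcal A}\to0$ in probability.*

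*(iii) $\mu(m_n)=o(r_n)$.*

**COROLLARY 1.1.** *Under the same assumptions, (1.2) holds in $p$-variation, $1\le p<\infty$, precisely in the following cases:*

*(i) $p>2$;*

*(ii) $p=2$ and (H3) holds;*

*(iii) $1<p<2$ and $nh_n=o((\log n)^{p/(2-p)})$.*

**REMARK 1.1.** (i) For the Wiener process, the replacement of the sup-norm in Strassen-type laws was studied by Deheuvels and Lifshits (1993, 1994). There the norm must be finite on Wiener paths, which excludes every $p\le2$. Cases (ii) and (iii) of Corollary 1.1 therefore have no Wiener counterpart.

(ii) The closest work on empirical processes concerns the whole process rather than the set of its increments. Dudley (1992) and Huang and Dudley (2001) treat $p>2$, and case (i) is to be expected from their results. Qian (1998) studied the order of the $p$-variation for $p\le2$. Lewko and Lewko (2015) found the exact square variation of a random walk, which we use below. For the role of $p<2$ in product integration and survival analysis, see Dudley and Norvaiša (1999) and Overgaard (2019).

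(iii) The reduction of a strong law to a condition in probability follows a principle of Kuelbs (1977). To our knowledge, the bandwidth thresholds above and the integral test and increment laws below are new even without censoring.

Section 2 treats general gauges and gives the exact error. Section 3 applies this to the critical cases and to moduli of variation. The theorems are proved in Section 4.

## 2. Functional laws in $\Phi$-variation

### 2.1. An integral test

A *gauge* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ such that

* $\Phi(0)=0$, $\Phi(1)=1$, and $\Phi(u)/u\to0$ as $u\downarrow0$;
* $\Phi(u)/u^\nu$ is nonincreasing for some $\nu<\infty$ (the doubling condition).

For a finite vector $d$, put $|d|_\Phi=\inf\{\lambda>0:\sum_i\Phi(|d_i|/\lambda)\le1\}$. Let $\|l\|_\Phi$ be the supremum of $|d|_\Phi$ over the increment vectors of $l$ along partitions. This is (1.3) with $\mathcal A$ the union of the dual unit balls.

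**THEOREM 2.1.** *Assume (F), (H1), and (H3) or (H4), and let $\Phi$ be a gauge. Then (1.2) holds in $\|\cdot\|_\Phi$ if and only if*
$$\lim_{n\to\infty}\int_{1/r_n}^1\exp\Big(-\varepsilon L_n\frac{u^2}{\Phi(u)}\Big)\frac{du}u=0\qquad\text{for every }\varepsilon>0.\tag{2.1}$$

### 2.2. The exact distance from the Strassen set

Write $\mathcal D_\Phi$ for the Hausdorff distance in $\|\cdot\|_\Phi$, and set
$$\rho_n(x)=\frac{\mu(v(x)m_n)}{(2v(x))^{1/2}r_n}.$$

**THEOREM 2.2.** *Under the assumptions of Theorem 2.1, almost surely and uniformly in $x\in[a,b]$,*
$$\inf_{l\in\mathcal S}\|z_{n,x}-l\|_\Phi=(1+o(1))\rho_n(x)+o(1).\tag{2.2}$$
*Under (H3), we also have*
$$\mathcal D_\Phi(\mathcal K_n,\mathcal S)=(1+o(1))\sup_{a\le x\le b}\rho_n(x)+o(1)\quad\text{a.s.}\tag{2.3}$$
*As $t\to\infty$, the function $\mu$ behaves as follows.*

*(i) If $\Phi(u)=u^p$ with $1<p<2$, then $\mu(t)\sim(C_pt)^{1/p}$, where*
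$$C_p=\lim_{t\to\infty}t^{-1}\mathbb E\|\Pi\|_{[p],[0,t]}^p\in[1,\infty).$$

*(ii) Suppose that $\Phi(u)\sim u^2\Lambda(\log(1/u))$ as $u\downarrow0$, with $\Lambda$ positive, nondecreasing and regularly varying at infinity. Then*
$$\mu(t)\sim\{2t\,\Lambda(\tfrac12\log t)\log_2t\}^{1/2}.$$

Thus the obstruction to a stronger law is present in every window, and not only in exceptional ones. We do not evaluate $C_p$ in closed form.

## 3. Applications

### 3.1. The critical cases

For $1<p<2$, the critical sequences are those with
$$nh_n/(\log n)^{p/(2-p)}\to\gamma\in(0,\infty).\tag{3.1}$$
For these, put $\kappa(x)=C_p2^{-p/2}(\gamma v(x))^{1-p/2}$ and $\kappa=\max_{[a,b]}\kappa(x)$. Substitution in Theorem 2.2 gives the following.

**COROLLARY 3.1.** *Assume (F) and (H1). The following hold almost surely.*

*(i) Under (H4), $\inf_{l\in\mathcal S}\|z_{n,x}-l\|_{[2]}\to(c+1)^{-1/2}$ uniformly in $x\in[a,b]$. In particular, the limit set of $\mathcal K_n$ in 2-variation is empty.*

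*(ii) If $\Phi(u)=u^p$, $1<p<2$, and (3.1) holds, then $\mathcal D_\Phi(\mathcal K_n,\mathcal S)\to\kappa^{1/p}$.*

*(iii) If $h_n=n^{-\theta}$, $0<\theta<1$, and the gauge satisfies $\Phi(u)\sim u^2\log(1/u)/\log_2(1/u)$ as $u\downarrow0$, then*
$$\mathcal D_\Phi(\mathcal K_n,\mathcal S)\to\Big(\frac{1-\theta}{2\theta}\Big)^{1/2}.$$

The critical gauge in (iii) exceeds the exact gauge $u^2/\log_2(1/u)$ of the Wiener path, found by Taylor (1972), by the factor $\log(1/u)$.

### 3.2. Moduli of variation

Set $\Omega_{n,p}=\sup_{a\le x\le b}\|z_{n,x}\|_{[p]}$. By [DE], its sup-norm analogue has upper limit 1 and lower limit $(c/(c+1))^{1/2}$. These values can persist after the functional law has failed, up to a second threshold.

**COROLLARY 3.2.** *Assume (F) and (H1).*

*(i) Under (H4), almost surely,*
$$\limsup_n\Omega_{n,2}=1,\qquad\liminf_n\Omega_{n,2}=\Big(\frac{\max(c,1)}{c+1}\Big)^{1/2}.$$

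*(ii) If $1<p<2$ and (3.1) holds, then almost surely*
$$\lim_n\Omega_{n,p}^p=\max_{0\le t\le1}\{t^{p/2}+\kappa(1-t)\}.$$
*This limit equals 1 if and only if $\kappa\le p/2$.*

**PROOF.** In case (i), put $p=2$ and $\kappa(x)=\kappa=1/(c+1)$. Suppose that $z_n=z_{n,x_n}\to l\in\mathcal S_R$ uniformly along a subsequence, where $R\le1$. Proposition 4.1 below applies, as checked in Section 4.4. With the asymptotics of $\mu$, it gives
$$\|z_n-l\|_{[p],I}^p=\kappa(x_n)|I|+o(1)\tag{3.2}$$
uniformly over intervals $I\subseteq[0,1]$.

Fix $\eta>0$. Given a partition, let $t$ be the total length of its intervals longer than $\eta$. There are at most $1/\eta$ of these. By the Cauchy–Schwarz inequality, they contribute at most $(Rt)^{p/2}+o(1)$ to the sum of $p$th powers of the increments of $z_n$.

The remaining intervals form at most $1+1/\eta$ blocks, of total length $1-t$. On them, the corresponding sum is at most $\kappa(1-t)+o(1)$ for $z_n-l$, and at most $\eta^{(p-1)/2}$ for $l$. Applying Minkowski's inequality and letting $\eta\downarrow0$, we get
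$$\limsup\|z_n\|_{[p]}^p\le M(R):=\max_{0\le t\le1}\{(Rt)^{p/2}+\kappa(1-t)\}.$$

Conversely, take $l(s)=(R/t)^{1/2}\min(s,t)$ with $0<t\le1$. Use $[0,t]$ as one interval of the partition, and apply (3.2) on $[t,1]$. This gives
$$\|z_n\|_{[p]}^p\ge(Rt)^{p/2}+\kappa(x_n)(1-t)-o(1).$$

The law (1.2) also holds on each subinterval of $[a,b]$ with rational endpoints. Hence $x_n$ can be chosen with $\kappa(x_n)$ arbitrarily close to $\kappa$. It follows that $\limsup\Omega_{n,p}^p=M(1)$ and $\liminf\Omega_{n,p}^p\ge M(c/(c+1))$.

The last inequality is an equality, since the convergence in probability stated after (1.2) is almost sure along a subsequence. For $p=2$ we have $M(R)=\max(R,\kappa)$, which gives (i). In case (ii), $c=\infty$, and the function being maximized is concave with derivative $p/2-\kappa$ at $t=1$. □

## 4. Proofs

### 4.1. Notation and auxiliary results

We drop $\mathcal A$ from the notation. The constant $C$ may change from line to line.

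The number $\|l\|_J$ lies between the oscillation $\operatorname{osc}_Jl$ and the total variation of $l$ on $J$. It increases with $J$ and is invariant under increasing homeomorphisms of time. Replacing the $t_i$ in (1.3) by $t_i\wedge s$ and $t_i\vee s$ shows that it is subadditive over adjacent intervals, and that $\|l(\cdot\vee s)\|_J\le\|l\|_J$. Consequently $\mu$ is nondecreasing, and
$$|\mu(t)-\mu(s)|\le\mu(|t-s|),\qquad\mu(\lambda t)\le(1+\lambda)\mu(t).\tag{4.1}$$

We call $K=\sum_iw_i\mathbb 1_{(t_{i-1},t_i]}$ a *test function*. Thus $\|l\|_J=\sup_K|\int K\,dl|$. By right-continuity, a fixed countable family of test functions suffices.

Adding one Poisson point changes $\|\Pi\|_{[0,t]}$ by at most 1. The Poincaré inequality for Poisson processes [see Last and Penrose (2017)] therefore gives
$$\operatorname{Var}\|\Pi\|_{[0,t]}\le t.\tag{4.2}$$

Let $U_i$ be independent and uniform on $(0,1)$, and put $S_N(t)=\sum_{i\le N}(\mathbb 1_{\{U_i\le t\}}-t)$. Replacing the sample size by an independent Poisson variable of mean $N$ adds or removes on average at most $|J|N^{1/2}$ points of $J$. Hence, for $J\subseteq[0,1]$,
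$$\mathbb E\big|\,\|S_N\|_J-\mu(N|J|)\big|\le2(N|J|)^{1/2}.\tag{4.3}$$

**FACT 4.1** [Talagrand (1996); Massart (2000)]. Let $T_N=\sup_g|\sum_{i\le N}(g(U_i)-\mathbb Eg(U_i))|$, the supremum being over a countable class with $|g|\le2$ and $N\int g^2\le V$. There is an absolute constant $C$ such that, for $u>0$ and $0<\eta\le1$,
$$\mathbb P\big(|T_N-\mathbb ET_N|>\eta\,\mathbb ET_N+C\{(Vu)^{1/2}+u/\eta\}\big)\le2e^{-u}.$$

**FACT 4.2** [Montgomery-Smith (1993)]. In the same setting, $\mathbb P(\max_{n\le N}T_n>u)\le9\,\mathbb P(T_N>u/30)$.

**FACT 4.3** [Lewko and Lewko (2015)]. Consider a random walk whose i.i.d. steps have mean 0, variance 1 and a finite moment of some order greater than 2. The square of its 2-variation up to time $N$ is a.s. asymptotic to $2N\log_2N$.

**FACT 4.4** ([DE], (4.18), (4.20) and (4.22)). Put $H^{(1)}(t)=\int_0^t(1-G)\,dF$. On an enlarged probability space, the $U_i$ can be chosen so that on $(a',b')$,
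$$d\alpha_n(t)=\frac{n^{-1/2}\,dS_n(H^{(1)}(t))+n^{1/2}(G_n(t-)-G(t))\,dF(t)}{1-G_n(t-)}.$$
Moreover, $\sup_{t\le b'}|G_n(t)-G(t)|=O((n^{-1}\log_2n)^{1/2})$ a.s., a bound due to Földes and Rejtő (1981).

Divide an interval into $k$ equal cells, and let $Q_kl$ be $l$ minus its linear interpolant at their endpoints. Then
$$\|l-Q_kl\|_J\le k\operatorname{osc}_Jl,\qquad\int K\,dQ_kl=\int(K-\bar K)\,dl,$$
where $\bar K$ is obtained by averaging $K$ over each cell. On $[0,1]$, put
$$\sigma_k=\sup_{l\in\mathcal S}\|Q_kl\|=\sup_K\Big(\int_0^1(K-\bar K)^2\Big)^{1/2}\le1.$$

**LEMMA 4.1.** *Either $\sigma_k\to0$, or the norm is equivalent to total variation. In particular, $\sigma_k\to0$ if $\liminf_{t\to\infty}\mu(t)/t=0$.*

**PROOF.** An $\eta$-chain of length $N$ in $w$ is a set of indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with $|w_{i_s}-w_{j_s}|>\eta$ for all $s$.

Suppose that, for each $\eta>0$, such chains in members of $\mathcal A$ have length at most $N(\eta)<\infty$. A test function then oscillates by more than $\eta$ on at most $N(\eta)+2$ cells. Thus $\sigma_k^2\le\eta^2+4(N(\eta)+2)/k$, and $\sigma_k\to0$.

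Otherwise, there are arbitrarily long $\eta$-chains for some $\eta>0$. By the pigeonhole principle and compactness, there are $u,u'\in[-1,1]$ with $|u-u'|\ge\eta$ such that every alternating sequence $(u,u',\dots,u,u')$ is a limit of subsequences of members of $\mathcal A$. Terms in (1.3) can be skipped by taking $t_{i-1}=t_i$. Hence
$$\Big|\int_{(0,1]}\{u+(u'-u)\mathbb 1_E\}\,dl\Big|\le\|l\|$$
for every finite union $E$ of intervals $(s,t]$. This gives $\eta|\int_Edl|\le2\|l\|$, so the total variation is at most $4\|l\|/\eta$.

The last assertion follows because the mean total variation of $\Pi$ on $[0,t]$ is $2t$. □

Let $N(\lambda,T)$ be the largest number of nonoverlapping intervals in $[0,T]$ over which the absolute increment of $\Pi$ is at least $\lambda$. The following stopping argument is standard; compare Pisier and Xu (1988).

**LEMMA 4.2.** *We have $\mathbb EN(\lambda,T)\le4T/\lambda^2$. If $\lambda\le T\le\lambda^2/20$, then also $\mathbb EN(\lambda,T)\le4\exp(-\lambda^2/(10T))$.*

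**PROOF.** Put $\tau_0=0$ and $\tau_{i+1}=\inf\{t>\tau_i:|\Pi(t)-\Pi(\tau_i)|\ge\lambda/2\}$. Every interval $(s,t]$ being counted contains some $\tau_i$ with $i\ge1$. Orthogonality of martingale increments gives the first bound.

By the strong Markov property, $\mathbb P(\tau_i\le T)\le\pi^i$, where $\pi=\mathbb P(\tau_1\le T)$. In the stated range, Bernstein's maximal inequality gives $\pi\le2\exp(-\lambda^2/(10T))<1/2$. Summing over $i$ gives the second bound. □

Define
$$\zeta_{n,x}(s)=\frac{S_n(H^{(1)}(x+h_ns))-S_n(H^{(1)}(x))}{(2v(x))^{1/2}r_n}.$$

**LEMMA 4.3.** *Almost surely, uniformly in $x\in[a,b]$ and in the variation norm,*
$$\|z_{n,x}-\zeta_{n,x}\|=o(1)(1+\|\zeta_{n,x}\|).$$

**PROOF.** By Fact 4.4, $z_{n,x}(s)$ equals $\int_{(0,s]}\omega\,d\zeta_{n,x}$ up to a term of total variation $O(h_n^{1/2})$, where
$$\omega(s)=\frac{1-G(x)}{1-G_n((x+h_ns)-)}.$$
This is a nondecreasing left-continuous step function, and it tends to 1 uniformly in $s$ and $x$. The integral equals
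$$\omega(0+)\zeta_{n,x}(s)+\sum_{0<t<1}\{\omega(t+)-\omega(t)\}\{\zeta_{n,x}(s\vee t)-\zeta_{n,x}(t)\}.$$
As a function of $s$, each last factor has norm at most $\|\zeta_{n,x}\|$. The jumps of $\omega$ sum to $o(1)$. □

Taking $\mathcal A=\{(1)\}$ gives the same conclusion for the sup-norm.

### 4.2. Proofs of Theorems 1.2 and 1.1

From now on, (H1) and either (H3) or (H4) are in force. The key point is that removing a linear interpolant makes the variance in Fact 4.1 small while hardly changing the mean. The norm of the remainder is then nearly deterministic, in all windows at once.

**LEMMA 4.4.** *Fix $B\ge1$, a compact interval $J_0\subset(0,1)$, $0<\varepsilon<1/2$ and $k\ge1$. Put*
$$R_n=\mu(\varepsilon m_n)+\varepsilon\mu(m_n)+(\varepsilon^{1/2}+\sigma_k)r_n.$$
*There is a constant $C$, depending only on $B$, such that almost surely for all large $n$,*
$$\big|\,\|S_n-g\|_J-\mu(n|J|)\big|\le CR_n+k\operatorname{osc}_J(S_n-g).\tag{4.4}$$
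*This holds simultaneously for all intervals $J\subseteq J_0$ with $|J|\le Bh_n$ and all absolutely continuous $g$ with $\int_J\dot g^2\le3nL_n$.*

**PROOF.** Let $n_j=\lceil(1+\varepsilon)^j\rceil$, and write $h,m,L,r,R$ for the values at $n_j$. Use the grid of multiples of $\varepsilon h$ in $[0,1]$. Let $J'$ have grid endpoints and length at most $Bh$, and let $J''$ be a grid cell. With $Q_k$ taken on $J'$, consider the inequalities
$$\big|\,\|Q_kS_{n_j}\|_{J'}-\mu(n_j|J'|)\big|\le CR,\tag{4.5}$$
$$\max_{n_j\le n\le n_{j+1}}\|Q_k(S_n-S_{n_j})\|_{J'}\le CR,\tag{4.6}$$
$$\max_{n\le n_{j+1}}\|S_n\|_{J''}\le CR.\tag{4.7}$$

The linear interpolant of $S_N$ on $J'$ has mean total variation at most $(kN|J'|)^{1/2}$. Take $n=n_{j+1}$ in (4.6) and (4.7). By (4.3), the means of the three norms are then, up to errors $O((km)^{1/2})=o(r)$,
$$\mu(n_j|J'|),\qquad\text{at most }\mu(2B\varepsilon m),\qquad\text{at most }\mu(2\varepsilon m).$$
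In Fact 4.1 we may take $V=B\sigma_k^2m$, $2B\varepsilon m$ and $2\varepsilon m$, respectively.

Apply Facts 4.1 and 4.2 with $u=2L$ and $\eta=\varepsilon$. Since $L=o(r)$, each of (4.5)–(4.7) fails with probability $O(e^{-2L})$. There are $O(1/h)$ choices of $J'$ and $J''$, and $h^{-1}e^{-2L}=O(j^{-2})$. By the Borel–Cantelli lemma, all these inequalities hold for large $j$, almost surely.

Now let $n_j\le n<n_{j+1}$. By (H1), $h/2\le h_n\le h$ and $R\le R_n$. The total variation of $g$ on the part of $J$ in any grid cell is at most $(6\varepsilon)^{1/2}r_n$. If $J$ is covered by two cells, (4.4) follows from (4.7) and (4.1).

Otherwise, let $J'$ be the largest grid interval in $J$, and compare successively
$$\|S_n-g\|_J,\quad\|S_n-g\|_{J'},\quad\|Q_k(S_n-g)\|_{J'},\quad\|Q_kS_n\|_{J'},\quad\mu(n_j|J'|),\quad\mu(n|J|).$$
The first difference is at most $CR_n$, by (4.7) and the bound on $g$. The second is at most $k\operatorname{osc}_J(S_n-g)$. The third is at most $\|Q_kg\|_{J'}\le(3B)^{1/2}\sigma_kr_n$. The fourth is at most $CR_n$, by (4.5) and (4.6). The fifth is at most $C\mu(\varepsilon m_n)$, by (4.1). □

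**PROPOSITION 4.1.** *Suppose that $\sigma_k\to0$ and*
$$\lim_{\varepsilon\downarrow0}\limsup_n\frac{\mu(\varepsilon m_n)}{\mu(m_n)+r_n}=0.\tag{4.8}$$
*Then the following holds almost surely. Whenever $x_n\in[a,b]$, $l_n\in\mathcal S$ and $\|z_{n,x_n}-l_n\|_\infty\to0$ along a subsequence, we have along that subsequence*
$$\|z_{n,x_n}-l_n\|_I=\frac{\mu(|I|v(x_n)m_n)}{(2v(x_n))^{1/2}r_n}+o\Big(1+\frac{\mu(m_n)}{r_n}\Big),\tag{4.9}$$
*uniformly over intervals $I\subseteq[0,1]$.*

**PROOF.** Let $J=H^{(1)}(x_n+h_nI)$, and define $g$ by
$$g(H^{(1)}(x_n+h_ns))=(2v(x_n))^{1/2}r_nl_n(s).$$
The derivative $v$ of $H^{(1)}$ is continuous and positive. Hence $n|J|=(1+o(1))|I|v(x_n)m_n$, and $\int_J\dot g^2\le3nL_n$ for large $n$. Lemma 4.3 for the sup-norm gives $\operatorname{osc}_J(S_n-g)=o(r_n)$.

Apply Lemma 4.4 for all $k$ and all rational $\varepsilon$. Let $n\to\infty$, and then $\varepsilon\downarrow0$ and $k\to\infty$. By (4.1), (4.8) and invariance under changes of time, we obtain (4.9) with $\zeta_{n,x_n}$ in place of $z_{n,x_n}$. In particular, $\|\zeta_{n,x_n}\|=O(1+\mu(m_n)/r_n)$. Lemma 4.3 now gives (4.9). □

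**PROOF OF THEOREM 1.2.** Assume (iii). Then (4.8) is immediate. Since $r_n=o(m_n)$, Lemma 4.1 gives $\sigma_k\to0$. By Proposition 4.1, almost surely, $\|z_{n,x_n}-l_n\|_\infty\to0$ implies $\|z_{n,x_n}-l_n\|\to0$, along any subsequence and for any $x_n\in[a,b]$ and $l_n\in\mathcal S$. Each assertion of (1.2) therefore transfers to the stronger norm. This proves (i), which plainly implies (ii).

Assume (ii), and let $J_n=[H^{(1)}(x),H^{(1)}(x+h_n)]$. By (4.3),
$$\|\zeta_{n,x}\|=\frac{\mu(n|J_n|)}{(2v(x))^{1/2}r_n}+o_{\mathbb P}(1).\tag{4.10}$$
By (4.1), $\mu(n|J_n|)$ is of the same order as $\mu(m_n)$. Members of $\mathcal S$ have norm at most 1. Thus (ii), Lemma 4.3 and (4.10) give $\mu(m_n)=O(r_n)=o(m_n)$, and so $\sigma_k\to0$.

Choose $l_n\in\mathcal S$ with $\|z_{n,x}-l_n\|\to0$ in probability. At the fixed point $x$ we have $\|\zeta_{n,x}\|_\infty=O_{\mathbb P}(L_n^{-1/2})$, so $\|l_n\|_\infty\to0$ in probability. Since $\|l_n\|\le\sigma_k+2k\|l_n\|_\infty$ for every $k$, also $\|l_n\|\to0$ in probability. The same then holds for $\|z_{n,x}\|$ and $\|\zeta_{n,x}\|$. Now (4.10) gives (iii). □

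For Theorem 1.1, let $\mathcal A_q$ be the set of finite sequences bounded by 1 whose $q$-variation is at most 1. Suppose that $|K|\le1$ and that $K$ has $q$-variation at most 1 on $(0,1]$. If $l$ is absolutely continuous apart from finitely many jumps, then
$$\Big|\int_{(0,1]}K\,dl\Big|\le\|l\|_{\mathcal A_q}.\tag{4.11}$$
Indeed, $K$ has only countably many discontinuities. The integral is therefore a limit of sums $\sum_iK(t_i)(l(t_i)-l(t_{i-1}))$ along partitions containing the jump points of $l$.

**LEMMA 4.5.** *For $\mathcal A=\mathcal A_q$, as $t\to\infty$,*
$$\mu(t)\asymp\begin{cases}t^{1/2},&q<2,\\ t^{1/2}\log t,&q=2,\\ t^{1-1/q},&q>2.\end{cases}$$

**PROOF.** Let $A_N$ be the supremum of the sums of absolute increments of $\Pi$ over $N$ nonoverlapping intervals in $[0,t]$. For every $\lambda>0$,
$$A_N\le N\lambda+\sum_{j\ge0}2^{j+1}\lambda\,N(2^j\lambda,t).$$
Take $\lambda=(t/N)^{1/2}$. Lemma 4.2 and the bound by total variation give $\mathbb EA_N\le C\min\{(Nt)^{1/2},t\}$.

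Approximate a test function $K$ from left to right, starting a new step whenever it moves by more than $2^{-j}$. This gives a function $K_j$ with at most $C2^{jq}$ steps and $\|K-K_j\|_\infty\le2^{-j}$. We may take $K_0=0$. Telescoping gives
$$\mu(t)\le C\sum_{j\ge0}2^{-j}\min\{2^{jq/2}t^{1/2},t\},$$
which proves the upper bounds.

For $q<2$, the lower bound follows from $\mu(t)\ge\mathbb E|\Pi(t)|$. For $q>2$, suppose that $\Pi$ has $N\ge1$ jumps in $[0,t]$. A test function equal to $(2N)^{-1/q}$ on very short intervals ending at the jumps, and to 0 elsewhere, shows that $\|\Pi\|_{[0,t]}\ge N(2N)^{-1/q}$.

For $q=2$, we use the Schauder functions, as in Ciesielski (1960). Let $\psi_{ji}$ be the tent of height $2^{-j/2}$ on the $i$th dyadic interval of length $2^{-j}$, where $1\le2^j\le t$. For any choice of signs, the increment of $\sum_{j,i}\pm\psi_{ji}$ over a distance $u$ is at most
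$$2\sum_j\min(2^{j/2}u,2^{-j/2})\le Cu^{1/2}.$$
Thus this function has bounded sup-norm and 2-variation. Choosing the signs suitably in (4.11) gives
$$C\mu(t)\ge\sum_{j,i}\mathbb E\Big|\int\psi_{ji}(s/t)\,d\Pi(s)\Big|.$$
Each integral has variance $t4^{-j}/3$. Since $2^j\le t$, its fourth moment is at most a constant times its squared variance. By Hölder's inequality, its absolute mean is at least a positive constant times $t^{1/2}2^{-j}$. Summation gives the result. □

**PROOF OF THEOREM 1.1.** The expression inside the supremum over $x$ in $\Delta_n(q)$ is $\pm\int K\,dz_{n,x}$. We have $L_n\le2\log n$ for large $n$, and $L_n\sim\log n$ whenever $m_n=n^{o(1)}$. Lemma 4.5 therefore shows that the listed cases are exactly those with $\mu(m_n)=o(r_n)$.

In these cases, Theorem 1.2 shows that $\mathcal K_n\to\mathcal S$ a.s. in the Hausdorff distance of $\|\cdot\|_{\mathcal A_q}$. For $K\in\mathcal C_q$ we have $|K-1|\le1$ on $(0,1]$, so (4.11) gives $|\int K\,dl|\le2\|l\|_{\mathcal A_q}$. Since $\sup_{l\in\mathcal S}\pm\int K\,dl=(\int K^2)^{1/2}$, it follows that $\Delta_n(q)\to0$.

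In the remaining cases, use (1.2) to choose $x_n$ such that $y_n(s)=z_{n,x_n}(s)-s$ tends to 0 uniformly. Lemmas 4.1 and 4.5 verify the assumptions of Proposition 4.1. Hence $\limsup\|y_n\|>\tau$ a.s. for some constant $\tau\in(0,1]$.

Along a subsequence, choose test functions $K_n$ with $\int K_n\,dy_n>\tau$. Extend their first and last steps to the ends of $(0,1]$, which changes these integrals by $o(1)$. Then $K=1+\tau(K_n-\int K_n)$, restricted to $(0,1]$, belongs to $\mathcal C_q$. It satisfies
$$\int K\,dz_{n,x_n}\ge1+\tau^2-o(1),\qquad\Big(\int K^2\Big)^{1/2}\le1+\frac{\tau^2}2.$$
Therefore $\limsup\Delta_n(q)\ge\tau^2/2$. □

### 4.3. Proofs of Theorem 2.1 and Corollary 1.1

The classification of intervals and the covering argument below adapt the method of Taylor (1972).

**PROOF OF THEOREM 2.1.** We omit the index $n$. Put $\varphi(u)=\Phi(u/r)$. Let $W$ be the supremum of $\sum_i\varphi(|d_i|)$ over the increment vectors of $\Pi$ on $[0,m]$. If $s=\|\Pi\|_{\Phi,[0,m]}/r\le1$, then $s^\nu\le W\le s$, while $s>1$ implies $W>1$. By (4.2) and Theorem 1.2, the functional law is thus equivalent to $W\to0$ in probability.

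For the integers $j$ with $1\le2^j\le r$, put
$$t_j=m\varphi(2^j),\qquad y_j=4^j/t_j.$$
Then $y_j$ is the value of $Lu^2/\Phi(u)$ at $u=2^j/r$. This function changes by a bounded factor when $u$ is doubled. Hence (2.1) is equivalent to
$$\sum_je^{-\varepsilon y_j}\to0\qquad\text{for every }\varepsilon>0.\tag{4.12}$$

*Sufficiency.* Assume (4.12). Then $\min_jy_j\to\infty$, and in particular $t_0\to0$. With probability tending to 1, the oscillation of $\Pi$ on $[0,m]$ is less than $r$. We work on this event and fix $\eta\in(0,1)$.

By convexity, increments smaller than 64 in absolute value contribute at most $\varphi(64)/64$ times the total variation. This bound has mean $O(t_0)$. The intervals $I$ whose increment $d$ satisfies $\varphi(|d|)\le\eta|I|/m$ contribute at most $\eta$.

Any other interval has $2^j\le|d|<2^{j+1}$ for some $j\ge6$ with $2^j\le r$. Its length is at most
$$T_j=\max(2^\nu t_j/\eta,\,2^j).$$
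It therefore lies in one of the windows $[iT_j,(i+2)T_j]$. Since $t_j\le m$ and $r\le m$, at most $Cm/T_j$ windows are needed, where $C$ may now depend on $\eta$ and $\nu$.

For large $n$ we have $2T_j\le4^j/20$ for all these $j$, so the second bound of Lemma 4.2 applies in each window. The largest possible contribution of level $j$ thus has mean at most
$$C\frac{t_j}{T_j}\exp\Big(-\frac{4^j}{20T_j}\Big)\le C\exp\Big(-\frac{\eta y_j}{20\cdot2^\nu}\Big)+Ct_02^{j\nu}\exp\Big(-\frac{2^j}{20}\Big).$$
The sum over $j$ tends to 0. Hence $W\le\eta+o_{\mathbb P}(1)$ for every $\eta$.

*Necessity.* We first note that, for an absolute constant $c_0>0$,
$$\mathbb P(\Pi(T)\ge u)\ge c_0\exp(-9u^2/T),\qquad T>0,\ u\ge1.\tag{4.13}$$
Indeed, by Stirling's formula, a Poisson variable of mean $T$ equals $k\ge1$ with probability at least $(3\sqrt k)^{-1}\exp(-(k-T)^2/T)$. Sum this bound over the integers in $[T+u,T+u+1+\sqrt T]$. There are at least $\max(1,\sqrt T)$ of them. Each satisfies $(k-T)^2\le8u^2+2T$ and $k\le2\max(1,T)(1+u^2/T)$, which gives (4.13).

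Assume now that $W\to0$ in probability. Fix $\varepsilon>0$, and put $D=18/\varepsilon$ and $T_j=Dt_j$. The indices with $T_j>m/2$ satisfy $2^j/r>1/(2D)$. There are boundedly many of them, and each has $y_j\ge L/(2D)^2$. They contribute $o(1)$ to (4.12), and we discard them.

For $0\le t\le m/2$, consider the events
$$E_j(t)=\{\Pi(t+T_j)-\Pi(t+T_j/2)\ge2^j\}.$$
Convexity gives $T_{j+1}\ge2T_j$, so these events are independent for fixed $t$. By (4.13), $\mathbb P(E_j(t))\ge c_0e^{-\varepsilon y_j}$.

Let $A$ be the set of $t\in[0,m/2]$ for which some $E_j(t)$ occurs. By Vitali's covering lemma, the corresponding intervals $[t,t+T_j]$ have a disjoint subfamily of total length at least $|A|/5$. Each member contains an increment contributing at least $\varphi(2^j)=T_j/(Dm)$ to $W$. Thus $W\ge|A|/(5Dm)$.

It follows that the bounded variable $|A|/m$ tends to 0 in mean. On the other hand,
$$\frac{2\,\mathbb E|A|}m\ge1-\exp\Big(-c_0\sum_je^{-\varepsilon y_j}\Big).$$
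This proves (4.12). □

**PROOF OF COROLLARY 1.1.** For $p=1$ we have $\mu(t)=2t$, and the law fails by Theorem 1.2. For $p>1$, take $\Phi(u)=u^p$ in (2.1).

If $p>2$, the integral tends to 0 by dominated convergence. If $p=2$, it equals $e^{-\varepsilon L_n}\log r_n$. This tends to 0 for every $\varepsilon$ under (H3), but not under (H4).

If $p<2$, the substitution $y=\varepsilon L_nu^{2-p}$ shows that (2.1) is equivalent to $L_nr_n^{p-2}\to\infty$. This means $m_n=o(L_n^{p/(2-p)})$. As in the proof of Theorem 1.1, $L_n$ may be replaced here by $\log n$. □

### 4.4. Proof of Theorem 2.2

Let $\chi(\eta)$ be the supremum of $|d|_\Phi$ over vectors with $\sum_i|d_i|\le1$ and $\max_i|d_i|\le\eta$. For such vectors, convexity gives $\sum_i\Phi(|d_i|/\lambda)\le\Phi(\eta/\lambda)/\eta$. Hence $\chi(\eta)\to0$ as $\eta\downarrow0$. For $l\in\mathcal S$ we have $Q_kl\in\mathcal S$ and $\|Q_kl\|_\infty\le k^{-1/2}$. Thus $\sigma_k\le\chi(2k^{-1/2})\to0$.

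The doubling condition shows that $|\cdot|_\Phi^\nu$ is superadditive under concatenation of vectors. By Jensen's inequality for the $\ell^\nu$-norm, $\mu(kt)\ge k^{1/\nu}\mu(t)$ for integers $k\ge1$. This gives (4.8), so Proposition 4.1 applies.

Let $l_{n,x}$ be a sup-norm nearest point to $z_{n,x}$ in $\mathcal S$, and put $y=z_{n,x}-l_{n,x}$. By (1.2) and Proposition 4.1, almost surely and uniformly in $x$,
$$\|y\|_\infty\to0,\qquad\|y\|_\Phi=(1+o(1))\rho_n(x)+o(1).$$

We show that no other member of $\mathcal S$ does appreciably better. Take a partition attaining $\|y\|_\Phi$ to within $1/k$, and insert the points $i/k$. At most $k$ increments of $y$ are lost, each of size at most $2\|y\|_\infty$. Along the refined partition, the increment vector of any $g\in\mathcal S-\mathcal S$ has norm at most $2\chi(k^{-1/2})$. Therefore
$$\|y+g\|_\Phi\ge\|y\|_\Phi-k^{-1}-2k\|y\|_\infty-2\chi(k^{-1/2}).$$
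Letting $n\to\infty$ and then $k\to\infty$ proves (2.2).

Under (H3), every $l\in\mathcal S$ is within sup-norm distance $o(1)$ of $\mathcal K_n$, uniformly in $l$. By Proposition 4.1, its distance from $\mathcal K_n$ in $\|\cdot\|_\Phi$ is at most $(1+o(1))\sup_x\rho_n(x)+o(1)$. Together with (2.2), this proves (2.3).

*Proof of (i).* The variables $\|\Pi\|_{[p],[s,t]}^p$ form a stationary superadditive family. By Lemma 4.2,
$$\mathbb E\|\Pi\|_{[p],[0,t]}^p\le2t+\sum_{j\ge0}2^{(j+1)p}\,4^{1-j}t\le Ct.$$
The jumps alone show that this mean is at least $t$. Kingman's ergodic theorem and monotonicity in $t$ give $t^{-1}\|\Pi\|_{[p],[0,t]}^p\to C_p$, almost surely and in mean. Now (4.2) gives (i).

*Proof of (ii).* The function $\Pi(s)-\Pi(\lfloor s\rfloor)$ is a sum of functions supported on the disjoint intervals $[i,i+1)$. Each increment involves at most two of them, and their total variations have bounded second moments. Its squared 2-variation on $[0,t]$ is therefore $O_{\mathbb P}(t)$. By Fact 4.3,
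$$\|\Pi\|_{[2],[0,t]}^2=(2+o_{\mathbb P}(1))\,t\log_2t.\tag{4.14}$$

Fix $\theta>0$, and put $\lambda=\theta\{2t\Lambda(\frac12\log t)\log_2t\}^{1/2}$. Then $\log\lambda\sim\frac12\log t$, and the oscillation of $\Pi$ on $[0,t]$ is $o_{\mathbb P}(\lambda)$. Let $W_\theta$ be the supremum of $\sum_i\Phi(|d_i|/\lambda)$ over its increment vectors.

Increments with $|d_i|<1$ contribute at most $\Phi(1/\lambda)O_{\mathbb P}(t)=o_{\mathbb P}(1)$. For the others,
$$\Phi(|d_i|/\lambda)\le(1+o_{\mathbb P}(1))\,d_i^2\lambda^{-2}\Lambda(\log\lambda).$$
By (4.14), $W_\theta\le\theta^{-2}+o_{\mathbb P}(1)$.

For the reverse bound, fix $0<\eta<1/2$ and divide $[0,t]$ into blocks of length $t^\eta$, discarding the remainder. Call a block good if $\Pi$ has oscillation at most $t^\eta$ on it and squared 2-variation greater than $2(1-\eta)t^\eta\log_2t$. By (4.14), the proportion of good blocks tends to 1 in probability. Every increment within a good block satisfies
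$$\Phi(|d_i|/\lambda)\ge(1-o(1))\,d_i^2\lambda^{-2}\Lambda(\log\lambda-\eta\log t).$$
If $\beta$ is the index of regular variation of $\Lambda$, it follows that
$$W_\theta\ge(1-\eta)(1-2\eta)^\beta\theta^{-2}-o_{\mathbb P}(1).$$

Letting $\eta\downarrow0$, we obtain $W_\theta\to\theta^{-2}$ in probability for every $\theta>0$. Hence the ratio of $\|\Pi\|_{\Phi,[0,t]}$ to $\{2t\Lambda(\frac12\log t)\log_2t\}^{1/2}$ tends to 1 in probability. By (4.2), the same asymptotic equivalence holds for $\mu(t)$. □
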